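\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of XOR Coloring in Index Coding with Side Information Repositories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Shanmugam, Dimakis and Caire, $n$ users request distinct packets from a base station, and each user reads the cache of one of $k$ helpers. The gain of an index code over uncoded transmission is then at most $k$, and the best XOR coloring (clique cover) code can be computed efficiently for constant $k$. We ask how much of the optimal gain XOR coloring retains when the number of users is unrestricted. For every $1\le g<k$, we use Reed--Muller codes to construct an instance where a binary scalar linear code has gain at least $g$, while even vector XOR coloring has gain $O(\log k/\log(k/g))$. Thus a linear code can gain $0.99k$ where XOR coloring gains $O(\log k)$, which is impossible with one user per helper. Conversely, if any code, linear or not, has gain $g$, then XOR coloring has gain $\Omega(\log\log k/\log(2k/g))$. Hence the worst case ratio between the rate of XOR coloring and the optimal rate is $\Omega(k/\log k)$ and $O(k/\log\log k)$. The same two bounds hold for the imperfection ratio of the category graph. For linear codes we also find an exact threshold: a linear gain of $g(k)$ forces the gain of XOR coloring to tend to infinity if and only if $g(k)=k^{1-o(1)}$.
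\end{abstract}

\section{Introduction}

Caching helpers \cite{femto} are placed in a cell so that users can fetch popular files locally. Shanmugam, Dimakis and Caire \cite{sdc} observed that helpers remain useful when every request misses the local cache. The cached packets are side information, and the base station can exploit them by broadcasting an index code \cite{birk,bbjk}. They reduced the problem to a canonical form, with $n$ users each attached to one of $k$ helpers. They then studied \textit{XOR coloring}, which partitions the users into groups that know each other's packets and sends one XOR per group, and its fractional version, \textit{vector XOR coloring}. For constant $k$, both can be optimized in time polynomial in $n$, since the undirected side information graph is an expansion of a fixed \textit{category graph}. This graph is perfect for $k\le3$ and imperfect for $k\ge4$.

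This leaves a question about performance. Call $n/\rho$ the \textit{gain} of a code with broadcast rate $\rho$. Users at the same helper do not know each other's packets, so no code gains more than $k$. Suppose that the caches allow a gain close to this limit. How much of it does XOR coloring obtain?

With one user per helper, Ramsey's theorem shows that an optimal gain of $\Omega(k)$ forces XOR coloring to gain a fixed power of $k$ (see the remark in Section \ref{sec:def}). We show that this fails when helpers are shared. The gain of XOR coloring can then be logarithmic in $k$, although it cannot stay bounded.

\textbf{Prior Work:} A helper with its users acts as one receiver with several demands. The optimal rate is known for three such receivers \cite{unal}, also with coded side information \cite{yao}. For general side information graphs, algebraic codes can be much shorter than clique covers \cite{ls,bkl}, and several refinements of the clique cover scheme improve on it by at most a logarithmic factor \cite{sdl}.

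The closest result to our construction is due to Chawin and Haviv \cite{ch}. It provides $2^{\Omega(d)}$ non-self-orthogonal vectors in $\F_2^d$ such that any $d+1$ of them include an orthogonal pair. Read as an instance with one user per helper, this gives linear gain $\Omega(k/\log k)$ and XOR coloring gain $O(\log k)$, hence a ratio of $\Omega(k/\log^2k)$. In the other direction, Blasiak, Kleinberg and Lubetzky \cite{bkl} use a Ramsey type argument to show that fractional clique cover is within a factor $O(n\log\log n/\log n)$ of the optimal rate. For $n\ge k\log k$ this does not improve on the trivial factor $k$. We know of no earlier $o(k)$ bound that is independent of $n$.

\textbf{Our Contributions:} All results concern distinct requests in the canonical form.
\begin{enumerate}
\item For every $1\le g<k$, we construct an instance with binary scalar linear gain at least $g$ and vector XOR coloring gain $O(\log k/\log(k/g))$ (Theorem \ref{thm:sep}). For any fixed $\epsilon>0$, gain $(1/2-\epsilon)k$ against $O(\log k)$ occurs with polynomially many users and each packet stored at no more than about half of the helpers (Theorem \ref{thm:half}).
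\item If any code has gain $g$, XOR coloring has gain $\Omega(\log\log k/\log(2k/g))$ (Theorem \ref{thm:all}). The worst case loss of XOR coloring is therefore $\Omega(k/\log k)$ and $O(k/\log\log k)$. The imperfection ratio of the category graph obeys the same bounds (Theorem \ref{thm:imp}).
\item A linear gain of $g(k)$ forces the XOR coloring gain to tend to infinity exactly when $g(k)=k^{1-o(1)}$ (Corollary \ref{cor:threshold}).
\end{enumerate}
We do not close the gap between $\log\log k$ and $\log k$.

Index codes from low degree polynomials appear in \cite{ls}. Sampling random tensor products to destroy cliques is the method of \cite{as,ch}, and counting cliques by their rank is as in \cite{cf}. The new step is to give each helper a whole information set of a Reed--Muller code on a hyperplane. Each helper then uses a constant fraction of the broadcast dimensions.

\section{Problem Definition}\label{sec:def}

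Logarithms are to base $2$, and $[k]=\{1,\ldots,k\}$. We identify a user $u$ with its requested packet $x_u$.

\begin{problem}
(\textit{Index Coding with Disjoint Helpers: ICDH} \cite{sdc}) A set of $n\ge1$ users is partitioned into sets $C_1,\ldots,C_k$, some possibly empty. Helper $j$ stores a set $S_j$ of packets with $S_j\cap C_j=\emptyset$. Each user $u\in C_j$ must recover $x_u$ from the broadcast and the packets in $S_j$.
\end{problem}

If packets have $p$ symbols over a finite alphabet and the broadcast has $t$ symbols, the code has rate $t/p$ and gain $np/t$. The infimum of the rates of all codes is $\beta$.

The directed side information graph $G_d$ has an edge from each $u\in C_j$ to each $v\in S_j$. The undirected graph $G$ joins $u\in C_i$ and $v\in C_j$ when $u\in S_j$ and $v\in S_i$. Its clique number and independence number are $\omega(G)$ and $\alpha(G)$. The best XOR coloring has rate $\bar\chi(G)$, the clique cover number. The best vector XOR coloring has rate $\chi_f(\bar G)\le\bar\chi(G)$, the fractional clique cover number \cite{sdc}. For every nonempty set $U$ of users,
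\begin{equation}\label{eq:frac}
\chi_f(\bar G)\ge |U|/\omega(G[U]).
\end{equation}
In particular, vector XOR coloring has gain at most $\omega(G)$.

Let $\mu$ be the largest size of an \textit{acyclic set}, i.e. a set of users inducing no directed cycle in $G_d$. The acyclic bound \cite{bbjk} states that $\beta\ge\mu$. Each $C_j$ is acyclic, so
\begin{equation}\label{eq:basic}
\beta\ge\mu\ge\max_j|C_j|\ge n/k.
\end{equation}

\begin{definition}
The \textit{footprint} of a user $u\in C_i$ is $T_u=\{i\}\cup\{j:u\in S_j\}$. \hfill$\lozenge$
\end{definition}

A clique of $G$ has at most one user at each helper. If $R\subseteq[k]$ and $u_i\in C_i$ for $i\in R$, then these users form a clique if and only if $R\subseteq T_{u_i}$ for every $i\in R$.

\textbf{Remark:} Suppose that there is one user per helper and $\beta\le b$ for a constant integer $b$. Every oriented graph on $2^b$ vertices has an acyclic set of size $b+1$, so $\alpha(G)<2^b$. By the Erd\H{o}s--Szekeres bound \cite{es}, any $x$ users include a clique of size $\Omega(x^{2^{-b}})$. Removing cliques greedily gives an XOR coloring of gain $k^{\Omega(1)}$.

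\section{Reed--Muller Instances}\label{sec:rm}

Fix integers $a\ge1$ and $1\le D\le r$. Write $|z|$ for the Hamming weight of $z\in\F_2^r$, and put
\[
Z=\{z\in\F_2^r: z_1=1,\ |z|\le D\},\qquad M=|Z|,\qquad N=\sum_{w=0}^{D}\binom rw .
\]
By symmetry of the coordinates, $rM/N$ is the mean weight of the $N$ vectors of weight at most $D$.

\begin{definition}
(Reed--Muller instance) For $j\in[k]$ and $b\in[a]$, choose independent uniformly random affine bijections $\pi_{j,b}$ of $\F_2^r$. Let $\ell_{j,b}$ be the first coordinate of $\pi_{j,b}$. The users of helper $j$ are $C_j=\{j\}\times Z^a$. User $u=(j,z^1,\ldots,z^a)$ is assigned the point
\[
\xi_u=(\xi_u^1,\ldots,\xi_u^a),\qquad \xi_u^b=\pi_{j,b}^{-1}(z^b).
\]
A helper $i\ne j$ stores the packet of $u$ if and only if $\ell_{i,b}(\xi_u^b)=1$ for all $b\in[a]$. \hfill$\lozenge$
\end{definition}

\begin{lemma}\label{lem:code}
Every Reed--Muller instance has a binary scalar linear code of length $N^a$. Its gain is $k(M/N)^a$. \hfill$\square$
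\end{lemma}

\begin{IEEEproof}
Let $\mathcal P$ be the space of functions on $(\F_2^r)^a$ spanned by the products $f_1(\xi^1)\cdots f_a(\xi^a)$, where each $f_b$ is a polynomial of degree at most $D$. Its dimension is $N^a$. The base station sends
\[
y_f=\sum_v f(\xi_v)\,x_v
\]
for each $f$ in a basis of $\mathcal P$. By linearity, every user can compute $y_f$ for all $f\in\mathcal P$.

Identify binary vectors with their supports. For $z\in Z$ define
\[
\phi_z(X)=\sum_{w\in Z:\,w\supseteq z}\ \prod_{l\in w}X_l .
\]
This polynomial has degree at most $D$ and vanishes when $X_1=0$. For $z'\in Z$, the value $\phi_z(z')$ is the parity of the number of sets $w$ with $z\subseteq w\subseteq z'$, since all these sets lie in $Z$. Hence it is $1$ if $z'=z$ and $0$ otherwise.

User $u=(j,z^1,\ldots,z^a)$ takes $f(\xi)=\prod_b\phi_{z^b}(\pi_{j,b}(\xi^b))$. Affine substitutions do not raise the degree, so $f\in\mathcal P$. We have $f(\xi_u)=1$, and $f(\xi_v)=0$ for all other $v\in C_j$. If $v\notin C_j\cup S_j$, then $\ell_{j,b}(\xi_v^b)=0$ for some $b$, and again $f(\xi_v)=0$. Therefore $y_f$ is $x_u$ plus a sum of packets from $S_j$, and $u$ decodes.
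\end{IEEEproof}

We next show that these instances have only small cliques. The points at one helper are strongly dependent, but a clique uses only one of them.

\begin{lemma}\label{lem:clique}
For every integer $s\ge1$, a Reed--Muller instance satisfies
\[
\Pr\big(\omega(G)\ge s\big)\le k^s\Big[(2^{1-r}M)^s\,2^{(r+1)^2/4}\Big]^a. \tag*{$\square$}
\]
\end{lemma}

\begin{IEEEproof}
Fix $s$ users at distinct helpers. There are at most $(kM^a)^s$ choices. Fix also $b\in[a]$. For the $l$-th user, write $z^{(l)}$, $\xi_l$, $\pi_l$ and $\ell_l$ for its label, point, bijection and affine form in block $b$.

We can generate $\pi_l$ as $\pi_l(X)=L_l(X+\xi_l)+z^{(l)}$, where $\xi_l$ is uniform in $\F_2^r$ and $L_l$ is an independent uniform invertible matrix. Then
\[
\ell_l(X)=1+\langle w_l,X+\xi_l\rangle,
\]
where $w_l$, the first row of $L_l$, is a uniform nonzero vector. All the $\xi_l$ and $w_l$ are independent.

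If the users form a clique, then $\ell_l(\xi_{l'})=1$ for all $l,l'$. So every $w_l$ is orthogonal to
\[
W=\mathrm{span}\{\xi_1+\xi_2,\ldots,\xi_1+\xi_s\}.
\]
Given points with $\dim W=d$, this has probability $\big((2^{r-d}-1)/(2^r-1)\big)^s\le2^{-ds}$.

The $s-1$ generators of $W$ are independent and uniform. If $\dim W=d$, some $d$ of them span the others, so
\[
\Pr(\dim W=d)\le\binom{s-1}{d}2^{-(r-d)(s-1-d)}.
\]
Moreover,
\[
(r-d)(s-1-d)+ds=rs-(r-d)(d+1)\ge rs-(r+1)^2/4 .
\]
Summing over $d$, the conditions of block $b$ hold with probability at most $2^{(1-r)s+(r+1)^2/4}$. The blocks are independent, and a union bound completes the proof.
\end{IEEEproof}

We first apply the lemmas with one block. Let $H$ denote the binary entropy function, and recall that $N\le2^{H(\theta)r}$ when $D\le\theta r$ and $\theta\le1/2$.

\begin{theorem}\label{thm:half}
Fix $0<\theta<1/2$ and let $\eta=H(\theta)$. As $k\to\infty$, there are ICDH instances with $k$ helpers and at most $2k^{(1+\eta)/(1-\eta)}$ users such that:
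\begin{enumerate}
\item A binary scalar linear code has gain at least $(\theta-o(1))k$.
\item Vector XOR coloring has gain at most $\big((1-\eta)^{-2}+o(1)\big)\log k$.
\item Each packet is stored by at most $(1/2+o(1))k$ helpers, and no code has gain above $(1/2+o(1))k$. \hfill$\square$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $a=1$, $r=\lceil2\log k/(1-\eta)\rceil$ and $D=\lfloor\theta r\rfloor$. The number of users is $kM\le k2^{\eta r}\le2k^{(1+\eta)/(1-\eta)}$.

For $1\le w\le D$ we have $\binom r{w-1}\le\frac{\theta}{1-\theta}\binom rw$. The mean weight $rM/N$ is therefore $D-O(1)$, and Lemma \ref{lem:code} gives the first claim.

Since $2^{1-r}M\le2/k^2$, Lemma \ref{lem:clique} gives $\Pr(\omega(G)\ge s)\le(2/k)^s2^{(r+1)^2/4}$. This is at most $1/2$ for
\[
s=\left\lceil\frac{(r+1)^2/4+1}{\log k-1}\right\rceil=\big((1-\eta)^{-2}+o(1)\big)\log k .
\]

Given $\xi_u$, the other $k-1$ helpers store $u$ independently with probability $1/2$. By Hoeffding's inequality and a union bound, $|T_u|\le k/2+k^{2/3}$ for all $u$ with probability $1-o(1)$. Choose an instance for which this holds and $\omega(G)<s$. The second claim follows from (\ref{eq:frac}).

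The last bound is the averaging argument of \cite{wan}. Order the helpers at random, and keep each user whose helper comes first in its footprint. The kept users form an acyclic set of expected size $\sum_u1/|T_u|$. Hence $\beta\ge n/\max_u|T_u|$.
\end{IEEEproof}

\begin{theorem}\label{thm:sep}
There is an absolute constant $c_1$ with the following property. For all $k\ge2$ and $1\le g<k$, there is an ICDH instance with $k$ helpers where a binary scalar linear code has gain at least $g$, and vector XOR coloring has gain at most
\[
c_1\,\frac{\log k}{\log(k/g)}. \tag*{$\square$}
\]
\end{theorem}

\begin{IEEEproof}
For an integer $a\ge1$, take $D=\lceil(\log k)/a\rceil$ and $r=16D$. The coefficients $\binom rw$ increase for $w\le D$, so the mean weight is at least $D/2$ and $M/N\ge1/32$. Also $M\le2^{3r/8}$, because $H(1/16)<3/8$.

With $s=r$, the bracket in Lemma \ref{lem:clique} is at most
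\[
2^{\,r-5r^2/8+(r+1)^2/4}\le2^{-r^2/4},
\]
since $r\ge16$. Thus $\Pr(\omega(G)\ge r)\le(k2^{-4aD})^r<1$. We obtain an instance with
\begin{equation}\label{eq:family}
\text{linear gain at least } k/32^a,\qquad \omega(G)<16\lceil(\log k)/a\rceil .
\end{equation}

If $g\le k/32$, take $a=\lfloor\frac15\log(k/g)\rfloor$. Then $\frac1{10}\log(k/g)\le a\le\log k$. The linear gain is at least $g$, and $\omega(G)\le320\log k/\log(k/g)$.

If $g>k/32$, start from (\ref{eq:family}) with $a=1$, and put
\[
q=\left\lceil\frac{31}{k/g-1}\right\rceil\le\frac{62}{k/g-1}\le\frac{62}{\ln(k/g)} .
\]
At each helper, add $(q-1)M$ new users whose packets are stored by all other helpers. They are served by $(q-1)M$ further XORs, each containing one new packet per helper. The resulting code has gain
\[
\frac{kqM}{N+(q-1)M}\ge\frac{kq}{q+31}\ge g .
\]
Applying (\ref{eq:frac}) to the $kM$ original users, vector XOR coloring has gain at most $16q\lceil\log k\rceil$.
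\end{IEEEproof}

\section{Gain Guaranteed by XOR Coloring}\label{sec:all}

We now show that XOR coloring cannot lose a factor of order $k$. The main step is a Ramsey type lemma whose threshold does not depend on the number of users.

\begin{lemma}\label{lem:ramsey}
Let $s\ge2$ be an integer, let $A\ge8$ be a power of two, and let $m>0$. Suppose that an ICDH instance has $K$ helpers with at least $m$ users each, and that $\mu\le Am/8$. If $\log\log K\ge6s\log A$, then $\omega(G)\ge s$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
Every ICDH instance with $k\ge3$ helpers satisfies
\begin{equation}\label{eq:cover}
\bar\chi(G)\le\frac{300\,n\log(2k\mu/n)}{\log\log k}\le\frac{600\,k}{\log\log k}\,\mu .
\end{equation}
In particular, if some code, linear or not, has gain $g$, then XOR coloring has gain at least $\log\log k/(300\log(2k/g))$. \hfill$\square$
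\end{theorem}

\begin{IEEEproof}
Let $U$ be a set of $x\ge1$ users and put $\lambda=2k\mu/x$. By (\ref{eq:basic}), $\lambda\ge2$. We claim that
\begin{equation}\label{eq:one}
\omega(G[U])\ge\frac{\log\log k}{120\log\lambda}.
\end{equation}
We may assume that the right side exceeds $1$, which implies $\lambda\le\sqrt k$.

Helpers with fewer than $m=x/(2k)$ users in $U$ account for at most $x/2$ users of $U$. Every helper has at most $\mu$ users. So the number $K$ of helpers with at least $m$ users in $U$ satisfies
\[
K\ge x/(2\mu)=k/\lambda\ge\sqrt k ,
\]
and $\log\log K\ge\log\log k-1\ge\frac12\log\log k$.

Let $A$ be the power of two in $[8\lambda,16\lambda)$. Then $\mu=\lambda m\le Am/8$ and $\log A\le5\log\lambda$. Lemma \ref{lem:ramsey} applies to the instance restricted to $U$, with $s=\lfloor\log\log k/(60\log\lambda)\rfloor\ge2$. This proves (\ref{eq:one}).

Now remove a largest clique repeatedly, and charge each user the reciprocal of the size of its clique. Number the users $1,\ldots,n$ in reverse order of removal. At least $x$ users remain when the clique of user $x$ is chosen. Hence, using $n!\ge(n/e)^n$,
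\[
\bar\chi(G)\le\frac{120}{\log\log k}\sum_{x=1}^n\log\frac{2k\mu}{x}\le\frac{120\,n\log(2ek\mu/n)}{\log\log k}.
\]
For $y\ge1$ we have $\log(2ey)\le\frac52\log(2y)\le5y$. Taking $y=k\mu/n$ gives (\ref{eq:cover}). The last statement follows from $\mu\le\beta\le n/g$.
\end{IEEEproof}

\begin{corollary}\label{cor:price}
The suprema of $\bar\chi(G)/\beta$ and of $\chi_f(\bar G)/\beta$ over ICDH instances with $k$ helpers are both $\Omega(k/\log k)$ and $O(k/\log\log k)$. This remains true if $\beta$ is replaced by the optimal binary scalar linear length. \hfill$\square$
\end{corollary}

\begin{IEEEproof}
Use Theorem \ref{thm:sep} with $g=k/2$, and (\ref{eq:cover}) with $\mu\le\beta$.
\end{IEEEproof}

\textbf{Remark:} The corollary also holds for the planar networks of \cite{sdc}, where helpers serve discs and each point lies in a bounded number of discs. Such a network reduces to an ICDH instance with $O(k)$ helpers \cite[Lemma 1]{sdc}, and disjoint discs realize every ICDH instance.

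\section{Imperfection of the Category Graph}\label{sec:imp}

The category graph $\mathcal G_k$ has a vertex $(i,P)$ for each $i\in[k]$ and each nonempty $P\subseteq[k]\setminus\{i\}$. The vertices $(i,P)$ and $(j,P')$ are adjacent when $j\in P$ and $i\in P'$. Up to isolated vertices, the graphs $G$ of ICDH instances are exactly those obtained from $\mathcal G_k$ by replacing each vertex by a possibly empty independent set \cite{sdc}.

The \textit{imperfection ratio} of Gerke and McDiarmid \cite{gm} is invariant under complementation, and equals $1$ exactly for perfect graphs. For $\mathcal G_k$ it is the maximum of $\chi_f(\bar G)/\alpha(G)$ over these graphs $G$. An isolated vertex adds $1$ to both terms, so allowing such vertices does not change the maximum.

\begin{theorem}\label{thm:imp}
The imperfection ratio of $\mathcal G_k$ is $\Omega(k/\log k)$ and $O(k/\log\log k)$. \hfill$\square$
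\end{theorem}

\begin{IEEEproof}
Acyclic sets are independent in $G$, so $\mu\le\alpha(G)$. The upper bound follows from (\ref{eq:cover}).

For the lower bound, let $k\ge2$ and give each helper $k^2$ users. Store each packet at each other helper independently with probability $1/2$. For $s=\lceil3\log k\rceil+2$, the expected number of cliques of size $s$ is at most $k^{3s}2^{-s(s-1)}\le1/4$.

For a helper $i$ and a set $P\subseteq[k]\setminus\{i\}$, let $X_{i,P}$ count the users of $C_i$ stored by no helper in $P$. This is a binomial variable with mean $2^{-|P|}k^2$. Since $\E\,2^{X}\le e^{\E X}$ for binomial $X$, Markov's inequality shows that
\begin{equation}\label{eq:miss}
X_{i,P}\le2^{1-|P|}k^2+2k+2
\end{equation}
fails with probability at most $2^{-2k-2}$. There are at most $4^k$ pairs $(i,P)$. So some instance has $\omega(G)<s$ and satisfies (\ref{eq:miss}) for all $i$ and $P$.

Let $U$ be an independent set in this instance. Let $P_i$ be the set of helpers other than $i$ that store no packet of $U\cap C_i$. For every pair $i\ne j$, independence forces $j\in P_i$ or $i\in P_j$. If $q$ helpers have $|P_i|\le d$, then $\binom q2\le qd$, and so $q\le2d+1$. By (\ref{eq:miss}),
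\[
|U|\le2k^2\sum_{d\ge0}(2d+1)2^{-d}+k(2k+2)\le15k^2 .
\]
On the other hand, $\chi_f(\bar G)\ge k^3/(3\log k+2)$ by (\ref{eq:frac}).
\end{IEEEproof}

\section{Linear Codes Case}\label{sec:lin}

Theorem \ref{thm:all} says nothing when $g\le k/\log k$. This cannot be avoided by an argument based only on $\mu$: a random tournament on $k$ users has $\mu=O(\log k)$, and its graph $G$ has no edges. For linear codes, a rank argument reaches much smaller gains.

In this section we fix a scalar or vector linear code of rate $\rho=t/p$ over any finite field. The following lemma is a block version of the fooling set bound of \cite{dhs}.

\begin{lemma}\label{lem:fool}
Let $U_1,\ldots,U_q$ be sets of $m$ users each, belonging to $q$ distinct helpers. If their union is independent in $G$, then $\rho\ge m\sqrt q$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Number the helpers so that $U_i\subseteq C_i$. Write the broadcast as $\sum_vB_vx_v$, with $t\times p$ matrices $B_v$. Each user $u\in C_i$ has a $p\times t$ decoding matrix $F_u$ with $F_uB_u=I$, and $F_uB_v=0$ for $v\notin S_i\cup\{u\}$. Thus $\Pi_i=\sum_{u\in U_i}B_uF_u$ is an idempotent matrix of rank $mp$.

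For $i\ne j$, independence gives $U_j\cap S_i=\emptyset$ or $U_i\cap S_j=\emptyset$. Hence $\Pi_i\Pi_j=0$ or $\Pi_j\Pi_i=0$. In either case,
\[
(\Pi_i\otimes\Pi_i^T)(\Pi_j\otimes\Pi_j^T)=\Pi_i\Pi_j\otimes(\Pi_j\Pi_i)^T=0 .
\]
The $q$ idempotents $\Pi_i\otimes\Pi_i^T$ therefore have independent images, and $q(mp)^2\le t^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:linclique}
Let $s\ge1$ be an integer and let $\lambda\ge2$. Suppose that a set $U$ contains at least $\rho/\lambda$ users at each of $K$ helpers, where $\log_\lambda K\ge2(7^{s-1}-1)$. Then $\omega(G[U])\ge s$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
We use induction on $s$, the case $s=1$ being trivial. Let $s\ge2$, $U_i=U\cap C_i$ and $q=\lfloor4\lambda^2\rfloor+1$. Then $2q\le10\lambda^2\le\lambda^6\le K$. Call two of the $K$ helpers, $i$ and $j$, \textit{linked} if
\[
|U_i\cap S_j|\ge|U_i|/(2q)\quad\text{and}\quad|U_j\cap S_i|\ge|U_j|/(2q).
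\]

Any $q$ of these helpers include a linked pair. Otherwise, for each pair, delete one of the two intersections that is too small. Every $U_i$ keeps at least half of its users, and what remains is independent. Lemma \ref{lem:fool} then gives $\rho\ge\sqrt q\,\rho/(2\lambda)>\rho$, a contradiction.

Consequently some helper $i$ is linked to at least $K/q-1\ge K/(2q)$ others. By averaging, some $u\in U_i$ is stored by at least $K/(2q)^2\ge K/\lambda^{12}$ of them. For each such helper $j$, the set $U_j\cap S_i$ has at least $\rho/\lambda^7$ users, and all are adjacent to $u$. Since
\[
2(7^{s-1}-1)-12=7\cdot2(7^{s-2}-1),
\]
the induction hypothesis with $\lambda^7$ in place of $\lambda$ gives a clique of size $s-1$ among the neighbors of $u$ in $U$.
\end{IEEEproof}

\begin{theorem}\label{thm:lin}
There is an absolute constant $c_2>0$ with the following property. If an ICDH instance with $k\ge2$ helpers has a linear code of gain $g$, then XOR coloring has gain at least
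\[
c_2\log\frac{\log k}{\log(2k/g)}. \tag*{$\square$}
\]
\end{theorem}

\begin{IEEEproof}
Let $\Lambda=\log k/\log(2k/g)$. Taking $c_2\le1/8$, we may assume that $\Lambda\ge256$. Put $\lambda=2k\Lambda/g$, and recall that $\rho=n/g$.

Consider a set $U$ of at least $n/\Lambda$ users. As in the proof of Theorem \ref{thm:all}, at least $|U|/(2\rho)\ge k/\lambda$ helpers have at least $|U|/(2k)\ge\rho/\lambda$ users in $U$. Since $\log\lambda\le(1+\log\Lambda)\log(2k/g)$,
\[
\log_\lambda(k/\lambda)\ge\frac{\Lambda}{1+\log\Lambda}-1\ge\sqrt\Lambda .
\]
By Lemma \ref{lem:linclique}, $U$ contains a clique of size $s=\lfloor\frac12\log_7\Lambda\rfloor\ge1$.

Remove such cliques until fewer than $n/\Lambda$ users remain, and serve these uncoded. This gives $\bar\chi(G)\le n/s+n/\Lambda=O(n/\log\Lambda)$.
\end{IEEEproof}

\begin{corollary}\label{cor:threshold}
Let $1\le g(k)\le k$. Consider the ICDH instances with $k$ helpers that have a linear code of gain at least $g(k)$. The infimum of their XOR coloring gains tends to infinity with $k$ if and only if $g(k)=k^{1-o(1)}$. The same holds for vector XOR coloring. \hfill$\square$
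\end{corollary}

\begin{IEEEproof}
If $g(k)=k^{1-o(1)}$, the bound of Theorem \ref{thm:lin} tends to infinity. Otherwise, $g(k)\le k^{1-\delta}$ for some $\delta>0$ and infinitely many $k$. For these $k$, Theorem \ref{thm:sep} gives instances where vector XOR coloring has gain at most $c_1/\delta$.
\end{IEEEproof}

\section{Conclusion}

We compared XOR coloring with optimal index codes when users with distinct requests share $k$ helpers. For any fixed $0<\theta<1$, among the instances that allow gain $\theta k$, the smallest gain of XOR coloring is $\Omega(\log\log k)$ and $O(\log k)$. The structure that makes XOR coloring tractable thus guarantees only a small part of the available gain, even on instances where a binary scalar linear code obtains nearly all of it.

The exact order between $\log\log k$ and $\log k$ remains open. Our instances use random affine maps, and an explicit construction with the same parameters would also be of interest.

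\appendix[Proof of Lemma \ref{lem:ramsey}]

We consider only the $K$ given helpers. For a user $u$ and a nonempty set $P$ of helpers, write $d_u(P)=|T_u\cap P|/|P|$. Set
\[
h=\log A+\lceil\log s\rceil+1,\qquad \delta=(4A)^{-2s},\qquad L=3s/\delta,\qquad Q=8s^22^L .
\]
Then $A2^{-h}\le1/(2s)$ and $2^h\le4sA$. Since $\log(4Q)\le2L$,
\[
\log\log\big((4Q)^{2^h}\big)\le\log(24s^2A)+2s\log(4A)\le6s\log A .
\]
The hypothesis therefore gives $K\ge(4Q)^{2^h}$.

\begin{definition}
A nonempty set $J$ of helpers is \textit{mixing} if the following holds for every $i\in J$, every $P\subseteq J$ with $|P|\ge|J|/Q$, and every integer $2\le\tau\le h$: at most $A2^{-\tau}|C_i|$ users $u\in C_i$ have $d_u(P)\le2^{-\tau}$. \hfill$\lozenge$
\end{definition}

We first find a mixing set, using the bound on $\mu$. We then show that $s$ random helpers from this set are likely to carry a clique.

\begin{lemma}\label{lem:mix}
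There is a mixing set $J$ with $|J|\ge4Q$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Suppose not. We construct sets $J_0\supseteq J_1\supseteq\cdots$ with $|J_t|\ge(4Q)^{2^h-t}$, starting from the set $J_0$ of all $K$ helpers.

For $t<2^h$, the set $J_t$ is not mixing. So there are $i_t\in J_t$, a set $P\subseteq J_t$ with $|P|\ge|J_t|/Q$, an integer $2\le\tau_t\le h$, and a set $U_t\subseteq C_{i_t}$ such that
\[
|U_t|>A2^{-\tau_t}m,\qquad d_u(P)\le2^{-\tau_t}\ \text{ for all }u\in U_t .
\]
Then $\sum_{j\in P}|U_t\cap S_j|\le2^{-\tau_t}|U_t||P|$. Hence at least half of the helpers $j\in P$ satisfy
\begin{equation}\label{eq:sparse}
|U_t\cap S_j|\le2^{1-\tau_t}|U_t| .
\end{equation}
Let $J_{t+1}$ consist of these helpers, excluding $i_t$. Its size is at least $|P|/2-1\ge|J_t|/(4Q)$, as required.

There are $2^h$ steps, and $\sum_{\tau=2}^h2^{\tau-2}<2^h$. So some value $\tau$ occurs as $\tau_t$ at least $2^{\tau-2}$ times. Select exactly $2^{\tau-2}$ such steps. From each selected $U_t$, delete the users stored by the helpers $i_{t'}$ of the later selected steps. By (\ref{eq:sparse}), this deletes at most half of $U_t$.

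Among the remaining users, every edge of $G_d$ goes from an earlier step to a later one. They therefore form an acyclic set, of size more than
\[
2^{\tau-2}\cdot\tfrac12A2^{-\tau}m=Am/8 .
\]
This contradicts $\mu\le Am/8$.
\end{IEEEproof}

Fix such a set $J$. Call a subset of $J$ \textit{large} if its size is at least $|J|/Q$.

\begin{lemma}\label{lem:prod}
Let $i\in J$, and let $P_1,\ldots,P_{s-1}$ be large. For a uniformly random $u\in C_i$, we have $\E\prod_ld_u(P_l)\ge\delta$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Let $Y_l=\log(1/d_u(P_l))\in[0,\infty]$. Since $J$ is mixing and $A\ge8$,
\[
\Pr(Y_l\ge\tau)\le\min\{1,A2^{-\tau}\}\quad\text{for all integers }0\le\tau\le h .
\]
Let $\mathcal B$ be the event that $Y_l<h$ for all $l$. Then $\Pr(\mathcal B)\ge1-sA2^{-h}\ge1/2$. On $\mathcal B$, the value $Y_l$ is at most the number of integers $0\le\tau\le h$ with $Y_l\ge\tau$. Hence
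\[
\E[Y_l\mid\mathcal B]\le2\sum_{\tau\ge0}\min\{1,A2^{-\tau}\}=2\log(4A).
\]
By Jensen's inequality, $\E\prod_ld_u(P_l)\ge\frac12(4A)^{-2(s-1)}\ge\delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:tuple}
Let $i\in J$, and let $j_1,\ldots,j_{s-1}$ be independent and uniform in $J$. With probability at least $1-1/(4s)$, some $u\in C_i$ has $\{j_1,\ldots,j_{s-1}\}\subseteq T_u$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Draw users $u_1,\ldots,u_L$ uniformly from $C_i$, independently of each other and of the $j_l$. For $0\le t\le L$, membership in $T_{u_1},\ldots,T_{u_t}$ partitions $J$ into at most $2^t$ cells. Let $P_l^t$ be the cell containing $j_l$.

Let $\mathcal A_t$ be the event that all the cells $P_l^t$ are large and that none of $T_{u_1},\ldots,T_{u_t}$ contains all the $j_l$. This event is determined by $u_1,\ldots,u_t$ and the cells $P_l^t$. Cells only shrink, so $\mathcal A_{t+1}\subseteq\mathcal A_t$.

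Condition on $u_1,\ldots,u_t$ and the cells $P_l^t$. The $j_l$ are then independent and uniform in their cells, and $u_{t+1}$ is independent of them. On $\mathcal A_t$, Lemma \ref{lem:prod} shows that $T_{u_{t+1}}$ contains all the $j_l$ with probability at least $\delta$. Therefore
\[
\Pr(\mathcal A_L)\le(1-\delta)^L\le e^{-3s}\le1/(8s).
\]
The cells of the final partition that are not large cover at most a fraction $2^L/Q$ of $J$. So the probability that some $P_l^L$ is not large is at most $s2^L/Q=1/(8s)$. Outside these two events, one of $u_1,\ldots,u_L$ is the required user.
\end{IEEEproof}

To finish, choose $j_1,\ldots,j_s$ independently and uniformly from $J$. Two of them coincide with probability at most $s^2/(2|J|)<1/4$. Apply Lemma \ref{lem:tuple} to each of them in turn, with the other $s-1$ as the random tuple. With probability at least $3/4$, each of the $s$ helpers has a user whose footprint contains all $s$ helpers. For some choice, then, the helpers are distinct and these users exist. They form a clique of size $s$, which proves Lemma \ref{lem:ramsey}.

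% Typographical correction: in Corollary 1, the second ratio should read \chi_f(\bar G)/\beta.

\end{document}
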